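# Understanding How Many Pretrained Layers Produce Manifold Regularization

Claude

*Autonomous unpublished manuscript*

***Abstract*— Weight decay on top of a pretrained auto-encoder acts as a Tikhonov penalty on the predictions, and this penalty has been compared with manifold regularization. We ask how deep a stack of exactly reconstructing tied-weight ReLU auto-encoders must be for the two to coincide. For any $n$ distinct points in $\mathbb R^c$, we prove that the Laplacian of every connected weighted graph is obtained exactly, up to scale, at a finite depth. None is obtained with fewer than $\log_2((n-1)/c)$ layers, whatever the width, and one is always obtained within $7\log_2 n+5$ layers. For the Gaussian-weighted graph on a sheet of dimension $d\ge2$, we determine the least depth up to a doubly logarithmic term. At the connectivity bandwidth, its leading term is $\log_2 n$ for evenly spaced points and $(1+2/d)\log_2 n$ for independent random points.**

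***Index Terms*— Auto-encoder, depth, effective resistance, graph Laplacian, manifold regularization, unsupervised pretraining.**

## I. Introduction

Unlabeled data can regularize a learning algorithm in two familiar ways. Manifold regularization builds a graph on the observations and penalizes predictions that vary along its edges [2], [3]. Unsupervised pretraining fits a stack of auto-encoders, and its regularizing effect was found experimentally [4].

Yao *et al.* [1] brought the two together. They rewrote weight decay on pretrained features $\Phi$ as a quadratic penalty on the predictions, with matrix $(\Phi^\top\Phi)^+$, and compared this matrix with a graph Laplacian. They left open when it is a Laplacian and how to design a network for which it is one.

Some connections between features and graphs are known. The pseudo-inverse of a Laplacian is a kernel [5], and several self-supervised objectives recover spectral embeddings of a graph built into the objective [6], [7]. These results place no reconstruction constraint on the layers. Without such a constraint depth plays no role, since two wide ReLU layers can send distinct inputs to any configuration, up to translation. It is also known that pairs of opposite filters make a ReLU layer linearly invertible [8], [9], and Zarka *et al.* [10] analyzed how such layers, built from tight frames, separate class means. Our constructions use these layers. We know of no earlier bound on the depth they need to produce a Laplacian.

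This article asks: *how many exactly reconstructing layers does it take to turn weight decay into manifold regularization on a given graph?* We identify a distortion $\Gamma$ between the sample and the graph. The least depth always lies between $\log_2\Gamma$ and $\log_2\Gamma+O(\log n)$. For the Gaussian-weighted graph considered in [1], on data of intrinsic dimension at least two, the lower bound is sharp up to a doubly logarithmic term.

Section II fixes the model. Section III gives the lower bound, Section IV shows that every graph can be produced, and Section V gives the sharp depth. The proofs are collected in Section VI, and Section VII concludes.

## II. Notation and Preliminaries

The sample $X=[x_1,\dots,x_n]\in\mathbb R^{c\times n}$ consists of $n\ge2$ distinct points, labeled or not, and $\rho_{ij}=\|x_i-x_j\|$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\preceq$ is the semidefinite order. We write $\delta_i$ for the standard basis vectors, $\mathbf 1_S$ for the indicator of a set $S$, and $H=I-\mathbf 1\mathbf 1^\top/n$. The ReLU is denoted by $\phi$.

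### A. Unsupervised Pretraining

We use the tied-weight auto-encoder with linear decoder of [1, Sec. II-A], and we retain its offsets. A layer encodes $h$ as $\phi(Wh+b)$. It reconstructs $h$ if
$$W^\top\phi(Wh+b)+b'=h. \tag{1}$$

*Definition 1 (Lossless network):* A stack of $L$ such layers is *lossless* if each layer satisfies (1) on its whole input space. It is *lossless on the sample* if each layer satisfies (1) at the $n$ representations that it receives.

A lossless network is thus a global minimizer of the layerwise pretraining objective for every pretraining sample. Widths are unrestricted. The columns of $\Phi$ are the final representations of the sample, with $\Phi=X$ when $L=0$. The *Tikhonov matrix* of [1] is $T=W^{(L)}\cdots W^{(1)}$.

### B. Fine-Tuning

We freeze the network and fit predictions $f=\Phi^\top v+a\mathbf 1$, with penalty $\lambda\|v\|^2$ and a free intercept $a$. The least penalty that produces an attainable $f$ is
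$$\lambda f^\top K^+f,\qquad K=H\Phi^\top\Phi H. \tag{2}$$
This is the penalty of [1, eq. (8)] with centered features. Centering is needed for the question to make sense. A Laplacian has zero row sums, whereas $(\Phi^\top\Phi)^+\mathbf 1=0$ forces $\Phi\mathbf 1=0$, and hence $\Phi=0$ for ReLU features.

### C. Manifold Regularization

Let $\Omega_{ij}=\Omega_{ji}\ge0$ be the weights of a graph on the sample. All graphs are assumed connected. The Laplacian $M$ and the effective resistances $R_{ij}$ are defined by
$$f^\top Mf=\sum_{i<j}\Omega_{ij}(f_i-f_j)^2,\qquad R_{ij}=(\delta_i-\delta_j)^\top M^+(\delta_i-\delta_j).$$
For $g\perp\mathbf 1$,
$$g^\top M^+g=\max_{f\ \mathrm{nonconstant}}\frac{\langle g,f\rangle^2}{f^\top Mf}. \tag{3}$$

*Definition 2 (Realization):* A network *realizes* $M$ if $K=tM^+$ for some $t>0$. The least depth of a lossless network that realizes $M$ is $L^*(X,M)$, and $L^*(X)=\min_M L^*(X,M)$.

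The factor $t$ is absorbed by $\lambda$. On the sample, fine-tuning such a network is exactly Laplacian regularization, for every loss and every choice of labeled points.

## III. Shallow Pretraining Cannot Produce Manifold Regularization

Define
$$s=\max_{i\ne j}\frac{R_{ij}}{\rho_{ij}^2},\qquad \Gamma=s\,\|XMX^\top\|,\qquad \Gamma_{\rm tr}=s\operatorname{tr}(XMX^\top).$$
The last two quantities do not change when $X$ or $M$ is rescaled, and $\Gamma\le\Gamma_{\rm tr}\le\min(c,n)\,\Gamma$.

*Theorem 1:* If a network is lossless on the sample and realizes $M$, then
$$\|T\|^2\ge\Gamma,\qquad \|T\|_F^2\ge\Gamma_{\rm tr}\ge n-1.$$
Every lossless network has $T^\top T=2^LI$. Consequently,
$$L^*(X,M)\ge\log_2\Gamma\ge\log_2\frac{n-1}{c}. \tag{4}$$
For all integers $c\ge1$ and $L\ge0$, some sample of size $n=c2^L+1$ has $L^*(X)=L$.

Width does not help, even though one wide lossless layer can already give $K$ rank $n-1$. The reason is that reconstruction prevents the encoder from expanding distances. A Laplacian penalty then forces a large decoder, and each layer supplies only a factor $\sqrt2$. If reconstruction is required only on the sample and $\|W^{(l)}\|^2\le B$ for some $B>1$, the theorem still gives $L\ge\log_B\Gamma$.

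## IV. Deep Pretraining Can Produce Every Manifold Regularizer

*Theorem 2:* For every sample $X$ and every Laplacian $M$,
$$L^*(X,M)\le\log_2\Gamma_{\rm tr}+6\log_2n+5\le\log_2\Gamma+7\log_2n+5. \tag{5}$$
Every sample has a Laplacian with $\Gamma_{\rm tr}=n-1$. Hence
$$\log_2\frac{n-1}{c}\le L^*(X)\le7\log_2n+5. \tag{6}$$

The bound (6) holds however close the observations are to one another. In fixed dimension, it gives $L^*(X)=\Theta(\log n)$ uniformly over all samples. The graph used for (6) is the maximum likelihood Laplacian studied in [11], [12].

All networks constructed in this article have width at most $2^L(c+2n^2)$, which is polynomial at logarithmic depth. None of them uses labels.

## V. The Geometry of the Sample Determines the Depth

We now take the graph used in [1], with weights $\Omega_{ij}=\exp(-\rho_{ij}^2/2\sigma^2)$. Its Laplacian is denoted by $M_\sigma$.

*Definition 3 (Regular sample):* Let $d\ge2$, $\Lambda\ge1$ and $0<\sigma\le1/(8\Lambda)$. Put $k=n\sigma^d$ and $J=\lceil\log_2(1/\sigma)\rceil$. Partition $[0,1]^d$ into dyadic cubes of side $2^{-J}$, called *cells*. The sample is *$(d,\Lambda,\sigma)$-regular* if $x_i=F(z_i)$, where

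1. $F:[0,1]^d\to\mathbb R^c$ satisfies $\Lambda^{-1}\|z-z'\|_\infty\le\|F(z)-F(z')\|\le\|z-z'\|_\infty$;
2. every cell contains between $k/\Lambda$ and $\Lambda k$ of the points $z_i$.

Thus the data lie on a curved $d$-dimensional sheet and are balanced at the scale of the bandwidth. The sheet need not be smooth.

*Theorem 3:* Let $X$ be $(d,\Lambda,\sigma)$-regular, and let $q=\min_{i\ne j}\rho_{ij}$. Then
$$\log_2\frac{n\sigma^2}{q^2}-C\ \le\ \log_2\Gamma\ \le\ L^*(X,M_\sigma)\ \le\ \log_2\frac{n\sigma^2}{q^2}+C\log\log\frac nq .$$
The constant $C$ depends only on $d$ and $\Lambda$. In particular, it does not depend on $c$.

*Corollary 1:* Fix $F$ and $\Lambda$ as above, and let $n\to\infty$.

1. For regular samples with $q\ge\sigma/\Lambda$, such as the images of the cell centers when $\sigma=2^{-J}$, both $L^*(X,M_\sigma)$ and $L^*(X)$ equal $\log_2n+O(\log\log n)$.
2. Let the $z_i$ be i.i.d. with a density bounded above and away from zero. Suppose that $\sigma\to0$ and $n\sigma^d\ge C_0\log n$ for a sufficiently large constant $C_0$. With probability tending to one,
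$$L^*(X,M_\sigma)=\Big(1+\frac4d\Big)\log_2n+2\log_2\sigma+O(\log\log n).$$
At $\sigma=(C_0\log n/n)^{1/d}$, this is $(1+2/d)\log_2n+O(\log\log n)$.

On evenly spaced data, the usual graph is therefore as cheap as any graph, to leading order. On random data it needs $(2/d)\log_2n$ more layers, and the closest pair of observations accounts for this difference.

## VI. Proofs

### A. Two Lemmas on Reachable Gram Matrices

Let $\mathcal S$ be the space of symmetric $n\times n$ matrices $K$ with $K\mathbf 1=0$. Put
$$D_{ij}(K)=K_{ii}+K_{jj}-2K_{ij},\qquad\text{so that}\qquad K=-\tfrac12HD(K)H.$$
For a centered Gram matrix, the $D_{ij}$ are the squared distances. Let $K_0=HX^\top XH$, and let $[f]=Hff^\top H$ for $f\in\mathbb R^n$.

Write $K\to_1K'$ if there are finitely many vectors $f_a$ with
$$K=\sum_a[f_a],\qquad K'=\sum_a\big([\phi(f_a)]+[\phi(-f_a)]\big).$$
Write $K\to_LK'$ if a chain of $L$ such steps leads from $K\succeq0$ to $K'$.

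*Lemma 1:*

1. If $K_0\to_LK$, then $K$ is the centered Gram matrix of a lossless network of depth $L$ and width at most $2^L(c+2n^2)$.
2. The pairs with $K\to_LK'$ form a convex cone. It contains $(K,K)$ for every $K\succeq0$ in $\mathcal S$, and it is closed under expectations of integrable random pairs.
3. Let $t_0\le\dots\le t_m$ with $m\le2^L$, and let all entries of $f$ lie in $[t_0,t_m]$. Let $f^{(a)}$ be $f$ clipped entrywise to $[t_{a-1},t_a]$. Then $[f]\to_L\sum_{a=1}^m[f^{(a)}]$.

We call the operation in part 3 *cutting* $f$ at the points $t_a$.

*Proof:* 1) Consider one step. By Carathéodory's theorem for cones in $\mathcal S\times\mathcal S$, at most $n^2$ vectors $f_a$ are needed. Let $h_i\in\mathbb R^m$ be the current representations, and let $y_i$ list the $i$th entries of the $f_a$. The two configurations have the same pairwise distances. Hence $h_i-h_j\mapsto y_i-y_j$ defines a linear isometry on the span of the differences.

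Send the orthogonal complement of this span isometrically to new coordinates. We obtain $U$ and $u_0$ with $U^\top U=I$ and $Uh_i+u_0=(y_i,0)$. Take
$$W=\begin{bmatrix}U\\-U\end{bmatrix},\qquad b=\begin{bmatrix}u_0\\-u_0\end{bmatrix},\qquad b'=-U^\top u_0 .$$
Since $\phi(y)-\phi(-y)=y$, this layer is lossless. It performs the step, and its width is at most $2(m+n^2)$. Induction gives the claim.

2\) Chains can be added and scaled step by step. Adding a constant to $f$ leaves $[f]$ unchanged, so we may make $f$ nonnegative, which gives $[f]\to_1[f]$. Finally, an integrable random vector with values in a finite-dimensional convex set has its mean in that set.

3\) Applying one step to $f-t\mathbf 1$ gives $[f]\to_1[\max(f,t)]+[\min(f,t)]$. Cut at a middle point $t_a$ and recurse on both halves. ■

The next lemma reduces exact realization to two semidefinite inequalities.

*Lemma 2:* Let $K^*\in\mathcal S$ be positive definite on $\mathbf 1^\perp$, and let $K_1\in\mathcal S$ satisfy $K_1\succeq2K^*$. Suppose that for every $A\in\mathcal S$ with $0\preceq A\preceq2K^*$ there is an $E$ such that
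$$K_1-A\to_LE\qquad\text{and}\qquad E\prec K^*\ \text{ on }\mathbf 1^\perp .$$
Then $K_1\to_LK^*$.

*Proof:* By Lemma 1, the set $\mathcal R=\{K:K_1\to_LK\}$ is convex and contains $A+E$ for each such pair. Regard all matrices as quadratic forms on $\mathbf 1^\perp$, in a basis in which $K^*=I$.

If $I\notin\mathcal R$, there is a symmetric $Z\ne0$ with $\operatorname{tr}(ZK)\le\operatorname{tr}Z$ for all $K\in\mathcal R$. Split $Z=Z_+-Z_-$ into its positive and negative parts. Let $A$ be twice the orthogonal projection onto the range of $Z_+$. The corresponding $E$ satisfies $E\succeq0$ and $\|E\|<1$. Thus
$$\operatorname{tr}\big(Z(A+E)\big)\ge2\operatorname{tr}Z_+-\|E\|\operatorname{tr}Z_->\operatorname{tr}Z,$$
a contradiction. ■

### B. Proof of Theorem 1

Suppose that a layer reconstructs $h$ and $h'$, and let $y=Wh+b$ and $y'=Wh'+b$. Then
$$\|h-h'\|^2=\langle y-y',\phi(y)-\phi(y')\rangle\ge\|\phi(y)-\phi(y')\|^2 .$$
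If $K=tM^+$, it follows that $tR_{ij}=D_{ij}(K)\le\rho_{ij}^2$. Hence $ts\le1$.

Composing the decoders gives $XH=T^\top\Phi H$. We have $M=HMH=tK^+$, and $P=\Phi HK^+H\Phi^\top$ is an orthogonal projection. Therefore
$$s\,XMX^\top=st\,T^\top PT\preceq T^\top T .$$
Taking norms and traces gives the two bounds on $T$. Foster's identity [13], $\sum_{i<j}\Omega_{ij}R_{ij}=\operatorname{tr}(MM^+)=n-1$, gives
$$\Gamma_{\rm tr}=s\sum_{i<j}\Omega_{ij}\rho_{ij}^2\ge n-1 .$$

For a lossless layer, put $h=av$ in (1), divide by $a$, and let $a\to\infty$. This gives $W^\top\phi(Wv)=v$. Subtracting the same identity for $-v$ gives $W^\top W=2I$. Hence $T^\top T=2^LI$, and (4) follows.

For the last claim, take the origin and the points $j\delta_a\in\mathbb R^c$ with $1\le j\le2^L$ and $1\le a\le c$. Join consecutive points on each axis by an edge of weight one, which gives a tree. Cut each row of $X$ at the integers. This takes $L$ steps. The resulting squared distances are the path lengths in the tree, which are its effective resistances. Thus $K=M^+$. ■

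### C. Proof of Theorem 2

*Step 1: Dominating the target.* Let $u\sim N(0,I_c)$ and $f=X^\top u$. The mean of $[f]$ is $K_0$. Almost surely the entries of $f$ are distinct, say $f_{\pi(1)}<\dots<f_{\pi(n)}$. Put $\gamma_a=f_{\pi(a+1)}-f_{\pi(a)}$ and $S_a=\{\pi(a+1),\dots,\pi(n)\}$. Cutting $f$ at its own entries gives
$$K_0\to_{L_1}K_1:=\mathbb E\sum_{a=1}^{n-1}\gamma_a^2[\mathbf 1_{S_a}],\qquad L_1=\lceil\log_2(n-1)\rceil .$$
Cutting does not increase distances, so $D_{ij}(K_1)\le\rho_{ij}^2$.

Every $g\perp\mathbf 1$ can be written as
$$g=\sum_a\langle g,\mathbf 1_{S_a}\rangle(\delta_{\pi(a+1)}-\delta_{\pi(a)}).$$
Let $\zeta_{ij}=(f_i-f_j)/\rho_{ij}$ and $\Xi=\sum_{i<j}\zeta_{ij}^{-2}$. The triangle and Cauchy–Schwarz inequalities give
$$g^\top M^+g\le s\Big(\sum_a|\langle g,\mathbf 1_{S_a}\rangle|\,\rho_{\pi(a)\pi(a+1)}\Big)^2\le s\,\Xi\sum_a\gamma_a^2\langle g,\mathbf 1_{S_a}\rangle^2 .$$
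Hence $K_1\succeq\mathbb E(1/\Xi)\,M^+/s$.

Each $\zeta_{ij}$ is standard normal, so $|\zeta_{ij}|$ has density at most one. Let $N=\binom n2$, and let $\mathcal A$ be the event that all $|\zeta_{ij}|\ge1/(2N)$. Then $\mathbb P(\mathcal A)\ge1/2$ and $\mathbb E(\Xi\mathbf 1_{\mathcal A})\le2N^2$. By Cauchy–Schwarz,
$$\mathbb E\frac1\Xi\ge\frac{\mathbb P(\mathcal A)^2}{\mathbb E(\Xi\mathbf 1_{\mathcal A})}\ge\frac1{2n^4}.$$
Thus $K_1\succeq2K^*$ for $K^*=M^+/(4n^4s)$.

*Step 2: Shrinking the remainder.* Let $m$ be the least power of two exceeding $4n^4\Gamma_{\rm tr}$. Given $0\preceq A\preceq2K^*$, write $K_1-A=\sum_a[f_a]$. Cut each $f_a$ so that every gap between consecutive entries is divided into $m$ equal parts. This takes $L_1+\log_2m$ steps. The result $E$ satisfies
$$D_{ij}(E)\le D_{ij}(K_1-A)/m\le\rho_{ij}^2/m .$$
Consequently,
$$\operatorname{tr}\big((K^*)^+E\big)=4n^4s\sum_{i<j}\Omega_{ij}D_{ij}(E)\le\frac{4n^4\Gamma_{\rm tr}}m<1,$$
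so $E\prec K^*$ on $\mathbf 1^\perp$. Lemmas 1 and 2 give $L^*(X,M)\le2L_1+\log_2m$. Since $m\le8n^4\Gamma_{\rm tr}$, this proves (5).

*Step 3: Choosing the graph.* We recall the optimality conditions from [11], [12]. Over all nonnegative weights, maximize
$$\log\det\big(M+\mathbf 1\mathbf 1^\top/n\big)-\sum_{i<j}\Omega_{ij}\rho_{ij}^2 .$$
This function is upper semicontinuous and equals $-\infty$ on disconnected graphs. It tends to $-\infty$ as $\max\Omega_{ij}\to\infty$, because every $\rho_{ij}>0$. Hence it has a connected maximizer.

The partial derivatives are $R_{ij}-\rho_{ij}^2$. At the maximizer, $R_{ij}\le\rho_{ij}^2$, with equality when $\Omega_{ij}>0$. Thus $s=1$, and Foster's identity gives $\Gamma_{\rm tr}=n-1$. ■

### D. Three Lemmas for Theorem 3

From now on the sample is regular. The letter $C$ denotes constants that depend only on $d$ and $\Lambda$. Put $\ell=\log(n/q)$, and write $a\lesssim b$ for $a\le\ell^Cb$. Since all cells are occupied,
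$$\ell\ge5,\qquad J\le\log_2n,\qquad q\le2\sigma,\qquad \Lambda^{-1}\le k\le n\sigma^2,\qquad \rho_{ij}\le1 .$$

A dyadic cube of *level* $p$ has side $r_p=2^{-p}$. For such a cube $B$, let $f_B$ be the average of $f_i$ over $z_i\in B$. Distances in $[0,1]^d$ are measured in $\|\cdot\|_\infty$.

The first lemma follows from the standard path method [14].

*Lemma 3:* Let $M=M_\sigma$, $f\in\mathbb R^n$, $r\ge\sigma/2$, $\beta\ge1$ and $1\le p\le J$. Then
$$\sum_{\|z_i-z_j\|_\infty\le r}(f_i-f_j)^2\le C(r/\sigma)^{d+2}f^\top Mf, \tag{7}$$
$$\sum_{B,B'}(f_B-f_{B'})^2\le C\beta^{d+2}k^{-1}f^\top Mf, \tag{8}$$
$$\sum_{i,B}(f_i-f_B)^2\le C\beta^{d+2}k^{-1}f^\top Mf. \tag{9}$$
In (8), $B$ and $B'$ have levels $p$ and $p-1$ and lie within distance $\beta r_p$ of each other. In (9), $B$ is a cell within distance $\beta\sigma$ of $z_i$. Moreover, $R_{ij}\lesssim1/k$.

*Proof:* Points in equal or adjacent cells have $\Omega_{ij}\ge e^{-2}$. Jensen's inequality therefore gives, with sums over cells,
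$$\sum_B\sum_{z_i\in B}(f_i-f_B)^2\le\frac Ck f^\top Mf,\qquad \sum_{B,B'\ \rm adjacent}(f_B-f_{B'})^2\le\frac C{k^2}f^\top Mf .$$
Put $m=r/\sigma$. Join any two cells within distance $r$ by the lattice path that changes the coordinates in order. Each path has at most $Cm$ edges, and each edge lies on at most $Cm^{d+1}$ paths. By Cauchy–Schwarz, the sum of $(f_B-f_{B'})^2$ over these pairs is at most $Cm^{d+2}k^{-2}f^\top Mf$.

Now split $f_i-f_j$ into three terms through the two cell averages. Each $i$ occurs in at most $Ckm^d$ terms of (7), and each pair of cells occurs in at most $Ck^2$. This proves (7).

A cube of level $p$ or $p-1$ contains at least $k(r_p/\sigma)^d/C$ points. By Jensen's inequality and (7) with $r=(\beta+3)r_p$, the left side of (8) is at most
$$C\beta^{d+2}(r_p/\sigma)^{2-d}k^{-2}f^\top Mf .$$
This proves (8), because $d\ge2$ and $k\ge1/\Lambda$. Inequality (9) follows in the same way with $r=(\beta+1)\sigma$.

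Finally, telescope along the cubes containing $z_i$. By (8) and (9),
$$|f_i-f_{[0,1]^d}|\le C(J+1)(f^\top Mf/k)^{1/2}.$$
Formula (3) then gives $R_{ij}\lesssim1/k$. ■

For $g\perp\mathbf 1$, define
$$\mathcal I(g)=-\sum_{i,j}g_ig_j\rho_{ij},\qquad G(\xi)=\sum_{i,j}g_ig_je^{-\xi^2\rho_{ij}^2/2}\ge0 .$$
We use the classical identities
$$\rho=\sqrt{\tfrac2\pi}\int_0^\infty\big(1-e^{-\xi^2\rho^2/2}\big)\frac{d\xi}{\xi^2},\qquad re^{-\rho/r}=\sqrt{\tfrac2\pi}\int_0^\infty e^{-\xi^2\rho^2/2-1/(2r^2\xi^2)}\frac{d\xi}{\xi^2}.$$
They imply that, for every $r>0$,
$$\mathcal I(g)=\sqrt{\tfrac2\pi}\int_0^\infty G(\xi)\frac{d\xi}{\xi^2}\ \ge\ r\sum_{i,j}g_ig_je^{-\rho_{ij}/r}. \tag{10}$$

*Lemma 4:* For $g\perp\mathbf 1$, we have $kq\,g^\top M_\sigma^+g\lesssim\mathcal I(g)$.

*Proof:* Take $r=q/\log(2n)$ in (10). The off-diagonal exponentials are at most $1/(2n)$, so
$$\|g\|^2\lesssim\mathcal I(g)/q. \tag{11}$$

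Next we use Poisson hyperplane partitions [15]. Take a Poisson process of triples $(u,t,\tau)\in\mathbb R^c\times\mathbb R\times(0,\infty)$ with intensity $\sqrt{\pi/2}\,N(0,I_c)(du)\,dt\,d\tau$. For $1\le p\le J$, let $\mathcal P_p$ be the partition of the sample by the hyperplanes $\langle u,x\rangle=t$ with $\tau\le2^p$. Let $\mathcal P_0$ have one block.

These partitions are nested. For $p\ge1$, the points $x_i$ and $x_j$ share a block of $\mathcal P_p$ with probability $e^{-\rho_{ij}/r_p}$. Since $r_p\ge q/4$, (10) gives
$$\mathbb E\sum_{Q\in\mathcal P_p}\langle g,\mathbf 1_Q\rangle^2\le4\,\mathcal I(g)/q. \tag{12}$$

For a cube $B$ of level $p$, let $N_B$ be the number of blocks of $\mathcal P_p$ containing a point with $z_i\in B$. Then $N_B\le2^\nu$, where $\nu$ counts the hyperplanes with $\tau\le2^p$ that separate two such points. The variable $\nu$ is Poisson with mean
$$2^p\sqrt{\pi/2}\;\mathbb E\max_{z_i,z_j\in B}\langle u,x_i-x_j\rangle .$$
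The Sudakov–Fernique inequality [16] states that, of two centered Gaussian processes, the one with smaller increment variances has the smaller expected maximum. Since $\rho_{ij}\le\|z_i-z_j\|$, we may bound the mean by replacing $x_i$ with $z_i$ and $u$ with a standard normal vector in $\mathbb R^d$. The mean is therefore at most $d$, and $\mathbb EN_B\le e^d$.

Let $\beta=4\Lambda\log n$. Let $\mathcal A$ be the event that, for every $p$, the points $z_i$ of each block of $\mathcal P_p$ have diameter at most $\beta r_p$. A union bound gives $\mathbb P(\mathcal A)\ge1-Jn^{-2}\ge1/2$.

Fix $f$. For each $Q\in\mathcal P_p$, choose a cube $B(Q)$ of level $p$ containing one of its points. Let $\tilde f_p$ equal $f_{B(Q)}$ on $Q$. Since $\tilde f_0$ is constant,
$$\langle g,f\rangle=\langle g,f-\tilde f_J\rangle+\sum_{p=1}^J\langle g,\tilde f_p-\tilde f_{p-1}\rangle. \tag{13}$$
On $\mathcal A$, (9) and (11) give $\langle g,f-\tilde f_J\rangle^2\lesssim\mathcal I(g)f^\top M_\sigma f/(kq)$. Also on $\mathcal A$,
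$$\langle g,\tilde f_p-\tilde f_{p-1}\rangle^2\le\sum_{Q\in\mathcal P_p}\langle g,\mathbf 1_Q\rangle^2\cdot\sum_{B,B'}N_B(f_B-f_{B'})^2,$$
where the last sum ranges as in (8), with $2\beta$ in place of $\beta$.

Multiply (13) by $\mathbf 1_{\mathcal A}$ and take expectations. By Cauchy–Schwarz, (8) and (12),
$$\langle g,f\rangle^2\lesssim\mathcal I(g)\,f^\top M_\sigma f/(kq).$$
Formula (3) completes the proof. ■

The last lemma cuts along a randomly shifted grid, a device also used for random binning features [17]. For $w>0$ and $y\ge0$, put
$$\psi_w(y)=\frac4{\pi w}\int_0^\infty\frac{1-\cos w\xi}{\xi^4}\big(1-e^{-y\xi^2/2}\big)\,d\xi .$$
Differentiate under the integral, and use $\int_0^\infty(1-\cos w\xi)\xi^{-2}d\xi=\pi w/2$ and $1-\cos t\le t^2/2$. This gives
$$0\le\psi_w(y)\le w\sqrt y,\qquad 0\le\psi_w'(y)\le\min\Big(1,\frac w{2\sqrt y}\Big),\qquad|\psi_w''(y)|\le\frac w{4y^{3/2}}. \tag{14}$$
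For $K\succeq0$ in $\mathcal S$, let $\Psi_w(K)\in\mathcal S$ be the matrix with $D_{ij}(\Psi_w(K))=\psi_w(D_{ij}(K))$.

*Lemma 5:* We have $\Psi_w(K)\succeq0$. Suppose that all $D_{ij}(K)\le\Delta^2\le1$, that $0<\epsilon<1$, and that
$$2^L\ge2+4\Delta\sqrt{\log(n/\epsilon)}/w .$$
Then $K\to_LK'$ for some $K'$ with $|D_{ij}(K')-\psi_w(D_{ij}(K))|\le\epsilon$ for all $i,j$.

*Proof:* Let $f\sim N(0,K)$. Cut $f$ along a grid of spacing $w$ with an independent uniform shift. Two numbers $a,a'$ lie in the same grid interval with probability
$$\Big(1-\frac{|a-a'|}w\Big)_+=\frac2{\pi w}\int_0^\infty\frac{1-\cos w\xi}{\xi^2}\cos\big((a-a')\xi\big)\,d\xi .$$
After cutting, the squared distance between $i$ and $j$ is the area of the set of pairs $(a,a')$ between $f_i$ and $f_j$ that lie in the same interval. Its mean over the shift is therefore
$$\frac4{\pi w}\int_0^\infty\frac{1-\cos w\xi}{\xi^4}\big(1-\cos((f_i-f_j)\xi)\big)\,d\xi .$$
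The mean of this over $f$ is $\psi_w(D_{ij}(K))$. Thus $\Psi_w(K)$ is a mean of positive semidefinite matrices.

Now cut only when $\max f-\min f\le4\Delta\sqrt{\log(n/\epsilon)}$, and otherwise keep $[f]$. At most $2^L$ intervals are used, so Lemma 1 applies. The exceptional event has probability at most $n^2(\epsilon/n)^8\le\epsilon^2/3$. By Cauchy–Schwarz, it changes each mean squared distance by at most $(\mathbb E(f_i-f_j)^4)^{1/2}\epsilon/\sqrt3\le\epsilon$. ■

### E. Proof of Theorem 3

Write $M=M_\sigma$.

*Step 1: The lower bound.* Summing the Gaussian weights cell by cell gives $M_{ii}\le Ck$. Taking $f=\delta_i$ in (3) gives $R_{ij}\ge1/M_{ii}$. Applied to the closest pair, this yields $s\ge1/(Ckq^2)$.

Let $v$ be the unit vector along $F(1,\dots,1)-F(0)$, and let $f=X^\top v$. Consider the cubes of side $1/(4\Lambda)$ at these two corners. Each contains at least $n/C$ points, and the values of $f$ on the two cubes differ by at least $1/(2\Lambda)$. By (7) with $r=1$,
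$$\|XMX^\top\|\ge f^\top Mf\ge n^2\sigma^{d+2}/C=nk\sigma^2/C .$$
Hence $\Gamma\ge n\sigma^2/(Cq^2)$, and Theorem 1 applies.

*Step 2: Dominating the target.* Let $w=q/\sqrt{8\log(2n)}$ and $\bar K_1=\Psi_w(K_0)$. For $g\perp\mathbf 1$,
$$g^\top\bar K_1g=\frac2{\pi w}\int_0^\infty\frac{1-\cos w\xi}{\xi^4}G(\xi)\,d\xi\ge\frac{2w}{3\pi}\int_0^{1/w}G(\xi)\frac{d\xi}{\xi^2}.$$
For $\xi\ge1/(2w)$, the off-diagonal exponentials in $G$ are at most $1/(2n)$, so $\frac12\|g\|^2\le G(\xi)\le\frac32\|g\|^2$. The integral of $G(\xi)/\xi^2$ over $[1/w,\infty)$ is thus at most three times its integral over $[1/(2w),1/w]$. By (10),
$$g^\top\bar K_1g\ge\frac w{16}\,\mathcal I(g). \tag{15}$$
By Lemma 4, we can choose $\eta=\ell^{-C}\le1$ so that
$$K^*:=\eta kq^2M^+\preceq\bar K_1/4 .$$

Put $\epsilon=\eta kq^2/(4n^2)$. Then $\epsilon\le w$ and $\log(n/\epsilon)\lesssim1$. Since $\|M\|\le n$, we have $K^*\succeq4n\epsilon H$. Therefore, for $Z\in\mathcal S$,
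$$\max_{i,j}|D_{ij}(Z)|\le2\epsilon\quad\Longrightarrow\quad-K^*/4\preceq Z\preceq K^*/4. \tag{16}$$
Lemma 5 with $\Delta=1$ gives $K_0\to_{L_1}K_1$, where $2^{L_1}\lesssim1/q$ and $|D_{ij}(K_1-\bar K_1)|\le\epsilon$. By (16), $K_1\succeq2K^*$.

*Step 3: Shrinking the remainder.* Let $0\preceq A\preceq2K^*$ and $0<\theta\le1$. Put
$$w'=\theta\sqrt w,\qquad\bar E=\Psi_{w'}(\bar K_1-A).$$
By (14), $D_{ij}(K_1-A)\le w+\epsilon\le2w\le1$. Lemma 5 gives $K_1-A\to_{L_2}E$, where $2^{L_2}\lesssim1/\theta$ and $L_2$ does not depend on $A$. Since $\psi_{w'}$ is 1-Lipschitz, $|D_{ij}(E-\bar E)|\le2\epsilon$. Hence $E\preceq\bar E+K^*/4$ by (16).

Step 4 shows that, uniformly in $A$ and $\theta$,
$$\|M^{1/2}\bar EM^{1/2}\|\lesssim\theta kq\,n\sigma^2. \tag{17}$$
Choose $\theta=\ell^{-C}q/(n\sigma^2)$ with $C$ large. Then $\theta\le1$ and $\bar E\preceq K^*/2$, so $E\preceq\frac34K^*$. Lemma 2 gives $K_0\to_{L_1+L_2}K^*$ with
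$$2^{L_1+L_2}\lesssim n\sigma^2/q^2 .$$
By Lemma 1, this is the claimed upper bound.

*Step 4: Proof of (17).* Put $S_{ij}=\psi_w(\rho_{ij}^2)$ and $Y_{ij}=S_{ij}-D_{ij}(A)$, so that $D_{ij}(\bar E)=\psi_{w'}(Y_{ij})$. Taking $g=\delta_i-\delta_j$ in (15) gives $S_{ij}\ge w\rho_{ij}/8$. Together with $A\preceq2K^*\preceq\bar K_1/2$, (14) and Lemma 3, this yields
$$\frac{w\rho_{ij}}{16}\le Y_{ij}\le w\rho_{ij},\qquad D_{ij}(\bar E)\le\theta w,\qquad D_{ij}(A)\lesssim q^2. \tag{18}$$

For a pair $e=(i,j)$ with $i<j$, let $\delta_e=\delta_i-\delta_j$. The norm in (17) equals
$$\Big\|\sum_e\Omega_e\,\bar E^{1/2}\delta_e\delta_e^\top\bar E^{1/2}\Big\| .$$
Call $e$ *short* if $\rho_{ij}\le r:=2\sigma\sqrt\ell$. The other pairs have $\Omega_e\le q^2/n^2$, so they contribute at most $\theta wq^2\lesssim\theta kq\,n\sigma^2$.

The sum over the short pairs has the same norm as the symmetric matrix
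$$N_{ee'}=\sqrt{\Omega_e\Omega_{e'}}\;\delta_e^\top\bar E\delta_{e'}\qquad(e,e'\text{ short}).$$
It suffices to bound the absolute row sums of $N$.

Fix $e=(i,j)$. For $e'=(i',j')$, write $\rho=\rho_{ii'}$. Call $e'$ *near* if $\rho\le4r$, and *far* otherwise. A ball of radius $t\ge\sigma$ around a sample point contains at most $Cnt^d$ sample points. Thus each point lies in $\lesssim k$ short pairs, and there are $\lesssim k^2$ near pairs. Summing over dyadic shells and using $d\ge2$ gives
$$\sum_{e'\ \rm far}\rho^{-\alpha}\lesssim nk\qquad(0\le\alpha\le2). \tag{19}$$

Since $\bar E\succeq0$, (18) gives $|N_{ee'}|\le\theta w$. The near pairs therefore contribute $\lesssim\theta qk^2\le\theta kq\,n\sigma^2$.

For a far pair, write $\square Y=Y_{ii'}-Y_{ij'}-Y_{ji'}+Y_{jj'}$, and similarly for other arrays. For $Z\in\mathcal S$ we have $\square D(Z)=-2\delta_e^\top Z\delta_{e'}$. Let $y(a,b)$ be the bilinear interpolant on $[0,1]^2$ of the four values of $Y$. Then
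$$\square\psi_{w'}(Y)=\int_0^1\!\!\int_0^1\Big(\psi_{w'}'(y)\,\square Y+\psi_{w'}''(y)\,\partial_ay\,\partial_by\Big)\,da\,db. \tag{20}$$

The segments $[x_i,x_j]$ and $[x_{i'},x_{j'}]$ are at distance at least $\rho/2$. Hence $y\ge w\rho/32$ by (18). By (14), the function $v\mapsto\psi_w(\|v\|^2)$ has gradient norm at most $w$ and Hessian norm at most $2w/\|v\|$. Therefore
$$|\partial_ay|,\ |\partial_by|\le wr+\max D(A)\lesssim q\sigma,\qquad|\square Y|\le\frac{4wr^2}\rho+2|\delta_e^\top A\delta_{e'}| .$$
Also by (14), $\psi_{w'}'(y)\le C\theta\rho^{-1/2}$ and $|\psi_{w'}''(y)|\le C\theta w^{-1}\rho^{-3/2}$. Substituting these bounds in (20) gives
$$|N_{ee'}|\lesssim\theta q\sigma^2\rho^{-3/2}+\theta\rho^{-1/2}|\Pi_{ee'}|,\qquad \Pi_{ee'}=\sqrt{\Omega_e\Omega_{e'}}\,\delta_e^\top A\delta_{e'} .$$

We have $\|\Pi\|\le\|M^{1/2}AM^{1/2}\|\le2kq^2$, so every row of $\Pi$ has Euclidean norm at most $2kq^2$. By (19) and Cauchy–Schwarz,
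$$\sum_{e'\ \rm far}|N_{ee'}|\lesssim\theta q\sigma^2nk+\theta kq^2\sqrt{nk}.$$
Finally, $\sqrt{nk}=n\sigma^{d/2}\le n\sigma$ and $q\le2\sigma$. This proves (17) and the theorem. ■

### F. Proof of Corollary 1

In part 1, $\sigma/\Lambda\le q\le2\sigma$ and $\sigma\ge n^{-1/d}$. The claim follows from Theorem 3 and (4).

In part 2, Chernoff's bound and a union bound over the cells show that the sample is regular with probability tending to one, after enlarging $\Lambda$ by a constant factor. It remains to estimate $q$, which is within a constant factor of $q_z=\min_{i\ne j}\|z_i-z_j\|_\infty$.

A union bound gives $\mathbb P(q_z\le t)=O(n^2t^d)$, which tends to zero at $t=n^{-2/d}/\log n$. In the other direction, divide $[0,1]^d$ into $m^d$ equal cubes, where $m=\lfloor n^{2/d}/\log n\rfloor$. The probability that no two points share a cube is largest for the uniform distribution. It is therefore at most $\exp(-n(n-1)/(2m^d))$, which tends to zero.

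Thus $\log_2(1/q)=(2/d)\log_2n+O(\log\log n)$ with probability tending to one, and Theorem 3 gives the result. ■

## VII. Conclusion

Exact reconstruction is compatible with every manifold regularizer on a connected graph, but only at sufficient depth. The least depth of a lossless network is at least $\log_2\Gamma$ and exceeds it by $O(\log n)$ at most. For the Gaussian-weighted graph on a regular sample, it is $\log_2(n\sigma^2/q^2)$ up to a doubly logarithmic term.

These results describe global minimizers of the pretraining objective on a given finite sample, and the constructions use offsets. They do not say which minimizer gradient descent finds. For arbitrary samples, the best leading constant in (6) lies between 1 and 7 and remains undetermined.
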